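# The Cost of Computing the Rank Profile Matrix Row by Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank profile matrix of an $n\times n$ matrix can be computed in matrix multiplication time, hence in $n^{9/4+o(1)}$ field operations. We study the online problem, where each row of this invariant must be announced before the next row of the input is read. Over any infinite field, we prove that a Monte Carlo algorithm using arithmetic and zero tests needs $\Omega(n^{5/2})$ operations. Over $\mathbb F_q$, including $\mathbb F_2$, the same bound holds with arbitrary two-operand operations, provided that each row is processed along one of at most $q^{\sqrt n/3}$ execution paths. No conjecture is used. A Monte Carlo algorithm with $O(n)$ paths per row takes $n^{5/2+o(1)}$ operations over every field, so the exponent $5/2$ is exact in both models. Under similar assumptions, we also bound the cost for matrices of small rank and for delayed answers.

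## 1. Introduction

Schoolbook elimination can process a matrix one row at a time and locate the pivot of each row without looking at the following ones. Fast eliminations work on large blocks instead. The difference matters when a row only becomes available after the previous pivots have been reported.

Let $M$ be an $m\times n$ matrix over a field $K$. The *pivot* $\pi(i)$ of row $i$ is the least $j$ such that $M_{i,1..j}$ lies outside the row space of $M_{1..i-1,1..j}$. If there is no such $j$, we set $\pi(i)=\infty$. The *rank profile matrix* $\mathcal R_M$ of Dumas, Pernet and Sultan (2016) has ones at the positions $(i,\pi(i))$ with $\pi(i)$ finite, and zeros elsewhere. It encodes the ranks of all leading sub-matrices of $M$. An algorithm computes it *online* if it announces $\pi(i)$ before reading row $i+1$.

**Rank profiles and relaxed elimination.** Dumas, Pernet and Sultan compute $\mathcal R_M$ in Monte Carlo time $(r^\omega+mn)^{1+o(1)}$, where $r$ is the rank and $\omega$ is the exponent of matrix multiplication. In their Section 7, they observe that the cubic algorithm of Storjohann and Yang (2014) finds the pivots in order, whereas its fast relaxed version (Storjohann and Yang, 2015) retains only the row rank profile. They therefore run the latter twice and finish with an offline elimination.

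This raises the question of whether the pivots can be found in matrix multiplication time when the rows are revealed one by one. For the row rank profile, which only records whether $\pi(i)$ is finite, this is possible (van den Brand, Nanongkai and Saranurak, 2019). It is now known that $\omega\le 9/4$, over $\mathbb C$ (OpenAI, 2026) and over every field (Amanov, van den Berg and Zuiddam, 2026). Our lower bound therefore gives a negative answer for the rank profile matrix, in the models of Section 2.

| Output | Access to the rows | Monte Carlo cost | Source |
|---|---|---|---|
| Rank profile matrix | offline | at most $n^{\omega+o(1)}$ | Dumas et al. (2016) |
| Row rank profile | online | at most $n^{\omega+o(1)}$ | van den Brand et al. (2019) |
| Rank profile matrix | online | $\Omega(n^{5/2})$, at most $n^{5/2+o(1)}$ | here |

*Table 1. Costs for $n\times n$ matrices. Over a finite field, the lower bound assumes limited branching.*

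**Contributions and earlier work.** We measure cost in randomized computation trees.

1. We prove that the online problem needs $\Omega(n^{5/2})$ operations over every infinite field.
2. We prove the same bound over every finite field $\mathbb F_q$, for algorithms with at most $q^{\sqrt n/3}$ execution paths per row. Schoolbook elimination has at most $n+1$.
3. With corresponding limits on branching over finite fields, we obtain $\Omega(r^2\min(r,\sqrt n))$ for rank at most $r$. We also obtain $\Omega(n^{5/2}/\sqrt\ell)$ when $\pi(i)$ is only due before row $i+\ell$, for $\ell=o(n)$.
4. We give an online algorithm of cost $n^{5/2+o(1)}$ over every field.

Frandsen, Hansen and Miltersen (2001) and Frandsen and Frandsen (2009) proved algebraic lower bounds of $\Omega(n)$ per entry change for the determinant and the rank. Here, $n$ operations are already spent on reading a row. Bounds of order $n^{3/2}$ per column replacement were derived by van den Brand et al. (2019) from their hinted matrix-vector conjectures, parts of which have since been refuted (Alman and Vassilevska Williams, 2026; Alman, Nogler and Vassilevska Williams, 2026). In the unrestricted cell-probe model, Ko (2026) proves polylogarithmic bounds for dynamic matrix problems. Our bound of $\Omega(n^{3/2})$ per row is amortized, uses only insertions, and allows errors. We know of no earlier unconditional superquadratic bound on the total Monte Carlo cost of this problem.

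The hard input follows the pattern of the multiphase problem of Pătraşcu (2010): a large old input, then an update, then an unpredictable index. Polynomial bounds for that pattern under limited adaptivity are due to Brody and Larsen (2015), Ko and Weinstein (2020), and Dvořák and Loff (2020). From this line of work we take the idea that a cheap update learns little about a random part of the old input. Two further difficulties arise here. The algorithm never has to output an inner product, since it only has to locate a change in its input. Moreover, the input rows themselves supply it with matrix-vector products.

**Organization.** Section 2 defines the model and states the lower bound. Section 3 proves it, first over finite fields and then over infinite fields. Section 4 presents the matching algorithm.

**Notation.** Vectors are rows unless they are columns of a named matrix, and $e_j$ is the $j$-th unit vector. We write $v_{<j}$ and $v_{>j}$ for the entries of $v$ before and after position $j$. Likewise, $A_{<j}$ consists of the first $j-1$ columns of $A$, and $A_{*,j}$ is its $j$-th column. We put $x_+=\max(x,0)$. Over $\mathbb F_q$, the entropy $H$ is taken in base $q$.

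## 2. Online algorithms

### 2.1. Pivots

**Lemma 1.** *Let $\mathcal V$ be the span of the first $i-1$ rows of $M$. Suppose that row $i$ is congruent modulo $\mathcal V$ to a vector $w$ with $w_{<j}=0$.*

1. *If $w_j=0$, then $\pi(i)>j$.*
2. *If $w_j\ne0$ and $j$ is not the pivot of an earlier row, then $\pi(i)=j$.*

*Proof.* The definition gives the first claim, and it gives $\pi(i)\ge j$ in the second. If $\pi(i)>j$ in the second case, some vector of $\mathcal V$ agrees with $w$ in positions $1,\dots,j$. Then $j$ is a leading position of an echelon basis of $\mathcal V$. These positions form the column rank profile of the first $i-1$ rows, which is the set of their finite pivots. This contradicts the hypothesis. ∎

**Example 2.** Over $\mathbb Q$, after the row $(1,2,3)$, the row $v=(2,4,7)$ has pivot $3$ and the row $v+e_2$ has pivot $2$. Both increase the rank, so the row rank profile does not distinguish them.

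### 2.2. Computation trees

**Definition 3.** An *online tree* for $m\times n$ matrices is a finite rooted tree with the following kinds of nodes.

- An *input node* reads the next row and creates its $n$ entries as values.
- A *constant node* creates a fixed element of $K$.
- An *operation node* creates a value from two earlier values.
- A *test node* selects a child according to one earlier value.
- An *output node* announces a fixed element of $\{1,\dots,n,\infty\}$ as the pivot of a specified row.

Only test nodes have several children. The root reads row $1$, and every path from the root to a leaf reads all $m$ rows and announces one pivot for each. The cost of a run is its number of operations and tests.

Over an infinite field, the operations are $+,-,\times,/$, with the convention $x/0=0$, and the tests are comparisons with zero. Over a finite field, an operation may be any map $K^2\to K$, and a test may depend arbitrarily on its operand.

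**Definition 4.** Fix $\ell\ge1$. A *window* is a path from an input node for row $i$ to an input node for row $i+\ell$, or to a leaf if $i+\ell>m$. The tree has *delay* $\ell$ if every such window contains the announcement for row $i$. Its *branching* is the largest number of windows starting at one node.

A *Monte Carlo algorithm* is a probability distribution on finitely many trees. On every admissible input, each announcement must be correct with probability at least $2/3$. Its cost is the largest expected cost on an admissible input. Bounds on delay and branching apply to each of its trees. Online algorithms are those of delay $1$.

**Remark 5.** Memory and computations on indices are free in this model. Over $\mathbb F_q$, some limit on branching is therefore necessary: a tree that tests every entry knows the matrix at cost $mn$, with branching $q^n$ for delay $1$. A table lookup indexed by field values counts as branching, so our bound does not cover unrestricted use of such lookups.

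### 2.3. The lower bound

**Theorem 6.** *Let $r\le\min(m,n)$ and $d=\lfloor r/40\rfloor$. Let $\ell,t$ be positive integers with*
$$\max(12,\ell)\le t\le\min\bigl(d/256,\sqrt{n\ell}\bigr).$$
*Consider a Monte Carlo algorithm of delay $\ell$ for the $m\times n$ matrices of rank at most $r$ over $K$. Assume that $K$ is infinite, or that $K=\mathbb F_q$ and the branching is at most $q^{t/2}$. Then its cost is at least*
$$\frac{d^2t}{3200\,\ell}.$$

**Corollary 7.** *The following bounds hold for Monte Carlo algorithms over infinite fields, and over $\mathbb F_q$ under the stated limits on branching.*

1. *For $n\times n$ matrices and delay $\ell=o(n)$, the cost is $\Omega(n^{5/2}/\sqrt\ell)$. The limit is $q^{\sqrt{n\ell}/3}$.*
2. *For $m\times n$ matrices of rank at most $r\le\min(m,n)$ and delay $1$, the cost is $\Omega(r^2\min(r,\sqrt n))$ as $r\to\infty$. The limit is $q^{c\min(r,\sqrt n)}$, for an absolute constant $c>0$.*

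*Proof.* Take $t=\lfloor\sqrt{n\ell}\rfloor$ in the first case and $t=\lfloor\min(d/256,\sqrt n)\rfloor$ in the second. ∎

In particular, over an infinite field, reaching the offline cost $n^{9/4+o(1)}$ requires a delay of at least $n^{1/2-o(1)}$ rows.

## 3. Why are pivots expensive online?

Suppose that about $t$ new rows arrive after a block of $d$ old rows. An algorithm can merge the two blocks, which touches about $dn$ old values. It can also keep them apart, and then read about $dt$ recent values in each pivot search. We show that every algorithm pays one of these two prices. Over $t$ searches, they balance at $t=\sqrt n$.

Throughout this section, the parameters are those of Theorem 6, and $u=\lfloor t/\ell\rfloor$. Thus $u\ge t/(2\ell)$ and $ut\le n$.

### 3.1. The hard matrices

Let $K=\mathbb F_q$. The input starts with a uniformly random $d\times n$ matrix $A$. It continues with $\lfloor d/(4t)\rfloor$ *phases* and ends with zero rows.

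A phase starts with a uniformly random $3t\times n$ matrix $U$. It then contains $u$ *probes*, each followed by $\ell-1$ zero rows. A probe is a row
$$v=aA+bU+\tau. \tag{1}$$
Here $a\in K^d$ and $b\in K^{3t}$ are uniform. An index $j$ is drawn uniformly from $\{1,\dots,n\}$, and $\tau$ is zero in positions $1,\dots,j$ and uniform in the others. All these choices are independent. At most the first $2d\le r/20$ rows of the input are nonzero.

Fix a probe. Write $\operatorname{out}(x)$ for the pivot announced for this row when it is replaced by $x$, the other rows being unchanged. The *advantage* of the algorithm on the probe is
$$\Delta=\Pr[\operatorname{out}(v)\ne j]-\Pr[\operatorname{out}(v+e_j)\ne j].$$

**Lemma 8.** *A Monte Carlo algorithm has $\Delta\ge17/60>1/4$ on every probe. This also holds over any field when the random field elements in the construction are fixed arbitrarily and only the indices $j$ remain random.*

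*Proof.* Both inputs have rank at most $r$. By Lemma 1, the pivot of $v$ exceeds $j$. The pivot of $v+e_j$ is $j$ unless $j$ is the pivot of an earlier row. Since $j$ is independent of the earlier rows, this exception has probability at most $2d/n\le1/20$. Hence $\Delta\ge 2/3-1/3-1/20$. ∎

### 3.2. Two lemmas on random vectors

The first lemma says that partial information about $U$ leaves most combinations $bU$ well spread. Its error term has to be exponentially small, because we will sum it over all windows.

**Lemma 9.** *Let $W\subseteq\mathbb F_q^{3t}$ be a subspace of dimension at most $t$. Let $U$ be uniform among the $3t\times n$ matrices with prescribed products $wU$ for $w\in W$. Let $f$ be a function of $U$ taking at most $q^D$ values. Call a vector $y$* heavy *for $(c,b)$ if*
$$\Pr_U[bU=y\mid f(U)=c]>q^{\theta-n}.$$
*If $b$ is uniform and independent of $U$, then $bU$ is heavy for $(f(U),b)$ with probability at most $q^{-t}+q^{D/t-\theta}$.*

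*Proof.* At most $q^{n-\theta}$ vectors are heavy for a given pair $(c,b)$. Fix $c$, and let $\phi_c(U)$ be the fraction of vectors $b$ for which $bU$ is heavy for $(c,b)$.

Draw $b_1,\dots,b_t$ uniformly and independently. Consider the event that they are linearly independent modulo $W$ and that each $b_iU$ is heavy for $(c,b_i)$. For fixed $b_i$ that are independent modulo $W$, the vectors $b_iU$ are independent and uniform. So the event has probability at most $q^{-\theta t}$.

Now fix $U$ and draw the $b_i$ in turn. Each must avoid a subspace of dimension at most $2t$, which has density at most $q^{-t}$. So the event has conditional probability at least $(\phi_c(U)-q^{-t})_+^t$. Summing over $c$ gives
$$\mathbb E\,(\phi_{f(U)}(U)-q^{-t})_+^t\le\sum_c\mathbb E\,(\phi_c(U)-q^{-t})_+^t\le q^{D-\theta t}.$$
By Jensen's inequality, $\mathbb E\,\phi_{f(U)}(U)\le q^{-t}+q^{D/t-\theta}$. ∎

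The second lemma is a form of the classical fact that the inner product of two independent, well spread vectors is nearly uniform (Chor and Goldreich, 1988).

**Lemma 10.** *Let $p:\mathbb F_q^d\to[0,q^{-3d/4}]$ have sum at most $1$. Let $\mu:\mathbb F_q^d\times\mathbb F_q\to\mathbb R_{\ge0}$ satisfy $\sum_\eta\mu(a,\eta)\le\gamma$ for every $a$. Put $\mu_z(x)=\sum_a\mu(a,x-a\cdot z)$. Then*
$$\sum_zp(z)\sum_x|\mu_z(x)-\mu_z(x-1)|\le2q^{1+5d/8}\gamma.$$

*Proof.* Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. For $\lambda\ne0$, set
$$f_\lambda(a)=\sum_\eta\mu(a,\eta)\psi(\lambda\eta),\qquad F_\lambda(z)=\sum_x\mu_z(x)\psi(\lambda x)=\sum_af_\lambda(a)\psi(\lambda\,a\cdot z).$$
We have $|f_\lambda|\le\gamma$, so Parseval's identity gives $\sum_z|F_\lambda(z)|^2\le q^{2d}\gamma^2$. Since $\sum_zp(z)^2\le q^{-3d/4}$, the Cauchy–Schwarz inequality gives
$$\sum_zp(z)|F_\lambda(z)|\le q^{5d/8}\gamma.$$
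In the Fourier expansion of $\mu_z(x)-\mu_z(x-1)$, the term $\lambda=0$ cancels. Hence $\sum_x|\mu_z(x)-\mu_z(x-1)|\le2\sum_{\lambda\ne0}|F_\lambda(z)|$, and the claim follows. ∎

### 3.3. The cost of one probe

Fix one tree and one probe. A value is *old* if it was created before the first row of the phase was read. It is *recent* if it was created from that point on, but before the probe was read. On the run for the unmodified input, define:

- $S$, the number of old values used as operands in the phase before the probe is read;
- $R$, the number of recent values used as operands in the window starting at the probe.

**Proposition 11.** *Over $\mathbb F_q$, a tree of delay $\ell$ and branching $P\le q^{t/2}$ satisfies*
$$\Delta\le\frac18+\frac{4\,\mathbb ES}{dn}+\frac{16\,\mathbb ER}{dt}. \tag{2}$$

*Proof.* Let $O$ denote the rows above the phase, which include $A$. Let $N$ list the triples $(a',b',\tau')$ of the earlier probes of this phase. There are fewer than $t$ of them. Let $\nu$ be the input node at which the current probe is read. Define the *transcript* $G$ to consist of:

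- the list $N$;
- the vectors $a'A$ and $b'U$ of the earlier probes of the phase;
- the node $\nu$;
- the $S$ old values used so far in the phase.

The node $\nu$ determines the path leading to it, and therefore which old values these are. The choices $a,b,j,\tau$ of the current probe are independent of $(O,U,N)$, which determines $G$.

**(a) Given $G$, the matrices $O$ and $U$ are independent.** For a possible transcript $g$, the event $G=g$ is the conjunction of three conditions.

1. The list $N$ is the one in $g$.
2. On the rows $O$, the tree reaches the ancestor of $\nu$ at which the phase starts, and the old values and the vectors $a'A$ listed in $g$ are correct.
3. The vectors $b'U$ listed in $g$ are correct, and the tree goes from that ancestor to $\nu$ when supplied with $U$, with the old values listed in $g$, and with the probes assembled from $g$.

These conditions concern only $N$, only $O$ and only $U$, respectively. As these three variables are independent, the claim follows. The simulation in the third condition also shows that every recent value is a function of $(G,U)$.

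**(b) A random column of $A$ remains spread.** There are at most $P^{2d}\le q^{tn}$ possible nodes $\nu$. The vectors $a'A$ and $b'U$ have at most $2tn$ entries in total. Thus $H(G\mid N)\le3tn+\mathbb ES$. Put $h_j=H(A_{*,j}\mid G,A_{<j})$. Since $H(A\mid N)=dn$, the chain rule gives
$$\sum_{j=1}^n(d-h_j)=dn-H(A\mid G)\le3tn+\mathbb ES. \tag{3}$$

For fixed $j$, let $p_j$ be the conditional distribution of $A_{*,j}$ given $(G,A_{<j})$. Let $\mathcal E$ be the event $p_j(A_{*,j})\le q^{-3d/4}$. The variable $X=d+\log_qp_j(A_{*,j})$ has mean $d-h_j$. Its negative part has mean at most $1$, because $p\log_q(q^{-d}/p)\le q^{-d}$ for $0<p\le q^{-d}$. Markov's inequality, applied to $X_+$, gives
$$\Pr[X>d/4]\le\frac{4(d-h_j+1)}d.$$
Averaging over $j$ and using (3), we obtain
$$\Pr[\overline{\mathcal E}]\le\frac{12t+4}d+\frac{4\,\mathbb ES}{dn}\le\frac1{16}+\frac{4\,\mathbb ES}{dn}. \tag{4}$$

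**(c) The operands of a short window leave $bU$ spread.** Number the windows starting at each input node by indices $\beta\le P$. Call a window from $\nu$ *short* if it uses at most $dt/16$ recent values. If window $\beta$ from $\nu$ exists and is short, let $C_\beta$ be the list of these values. Otherwise let $C_\beta$ be empty. The list is defined whether or not the run follows this window, and it is a function of $(G,U)$.

Write $y=bU$. Let $\mathcal F_\beta$ be the event that the value taken by $y$ has conditional probability at most $q^{d/4-n}$ given $(G,C_\beta,b)$.

Fix $O$, $N$ and the vectors $b'U$. Then $U$ is distributed as in Lemma 9, with $W$ spanned by the $b'$. A phase has at most $4t$ rows, so at most $P^{4t}$ nodes $\nu$ remain possible, and each of them determines $G$. The function $f(U)=(G,C_\beta)$ therefore takes at most
$$P^{4t}q^{dt/16}\le q^{2t^2+dt/16}\le q^{dt/8}$$
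values. By (a), the distribution of $U$ given $(O,G,C_\beta)$ equals its distribution given $(G,C_\beta)$. So $\mathcal F_\beta$ fails exactly when $y$ is heavy, with $\theta=d/4$. Lemma 9 gives
$$\Pr[\overline{\mathcal F_\beta}]\le q^{-t}+q^{-d/8}. \tag{5}$$

**(d) A short window hardly distinguishes $v$ from $v+e_j$.** Fix $j$ and $\beta$. Let $\mathcal A_\beta(x)$ be the event that window $\beta$ from $\nu$ exists, is short, announces a pivot other than $j$ for the probe, and is followed when the probe is replaced by $x$. We claim that
$$\Pr[\mathcal E\cap\mathcal F_\beta\cap\mathcal A_\beta(v)]\le\Pr[\mathcal E\cap\mathcal F_\beta\cap\mathcal A_\beta(v+e_j)]+2q^{1-d/8}. \tag{6}$$

Condition on $Z=(G,A_{<j},C_\beta,b)$. Given $G$, the matrix $A_{<j}$ depends only on $O$, and $C_\beta$ depends only on $U$. Hence, by (a), the variables $O,U,a$ remain independent. The distribution of $O$ is the one given $(G,A_{<j})$, that of $U$ is the one given $(G,C_\beta)$, and $a$ is uniform. Because of $\tau$, the vector $v_{>j}$ is uniform and independent of all three.

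Under this conditioning, $\mathcal F_\beta$ depends only on $U$, and $v_{<j}=aA_{<j}+y_{<j}$ depends only on $(a,U)$. For $w\in K^{j-1}$, define
$$\mu^w(a_0,\eta)=\Pr[\mathcal F_\beta,\ a=a_0,\ v_{<j}=w,\ y_j=\eta\mid Z].$$
The conditions $a=a_0$ and $v_{<j}=w$ determine $y_{<j}$. This leaves $q^{n-j+1}$ values of $y$, and those allowed by $\mathcal F_\beta$ each have probability at most $q^{d/4-n}$. Therefore
$$\sum_\eta\mu^w(a_0,\eta)\le q^{-d}\,q^{n-j+1}\,q^{d/4-n}=q^{-3d/4-(j-1)}=:\gamma.$$
Also put $p(z)=\Pr[\mathcal E,\ A_{*,j}=z\mid Z]$. By the definition of $\mathcal E$, we have $p(z)\le q^{-3d/4}$.

Now fix $O$ and $v_{>j}$ as well, and write $z=A_{*,j}$. By (1), $v_j=a\cdot z+y_j$. In the notation of Lemma 10, the probability that $\mathcal F_\beta$ holds, $v_{<j}=w$ and $v_j=x$ is thus $\mu_z^w(x)$. For the row $v+e_j$, the same probability is $\mu_z^w(x-1)$.

A short window computes from old values, from $C_\beta$, from the probe, and from constants and zero rows. The old values and $C_\beta$ are now fixed, so whether the window is followed depends only on $(w,x)$. Given $Z$, the two probabilities in (6) consequently differ by at most
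$$\sum_w\sum_zp(z)\sum_x|\mu_z^w(x)-\mu_z^w(x-1)|\le q^{j-1}\cdot2q^{1+5d/8}\gamma=2q^{1-d/8},$$
by Lemma 10. Averaging over $Z$ proves (6), and we may then average over $j$.

**(e) Summing over the windows.** If $R\le dt/16$, the run follows a short window. Hence
$$\Pr[\operatorname{out}(v)\ne j]\le\Pr[\overline{\mathcal E}]+\Pr[R>dt/16]+\sum_\beta\Bigl(\Pr[\overline{\mathcal F_\beta}]+\Pr[\mathcal E\cap\mathcal F_\beta\cap\mathcal A_\beta(v)]\Bigr).$$
The events $\mathcal A_\beta(v+e_j)$ are disjoint, and each implies $\operatorname{out}(v+e_j)\ne j$. Using (4), (5), (6) and Markov's inequality, we get
$$\Delta\le\frac1{16}+\frac{4\,\mathbb ES}{dn}+\frac{16\,\mathbb ER}{dt}+P\bigl(q^{-t}+q^{-d/8}+2q^{1-d/8}\bigr).$$
Since $d\ge256t$ and $t\ge12$, the last term is at most $4Pq^{-t}\le4q^{-t/2}\le1/16$. ∎

### 3.4. Proof of Theorem 6 over a finite field

We use only the fact that every probe has advantage at least $1/4$, which holds by Lemma 8. Inequality (2) is linear, so it can be averaged over the trees of the algorithm.

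Let $T$ be the expected cost of a phase, counted from the input node of its first row to the input node of the first row after it. Each node has at most two operands, so $\mathbb ES\le2T$ for every probe. The windows of the $u$ probes share no operation or test, so their values of $\mathbb ER$ add up to at most $2T$. Summing (2) over these probes and using $ut\le n$ gives
$$\frac u8\le\frac{8uT}{dn}+\frac{32T}{dt}\le\frac{40T}{dt}.$$
Thus $T\ge udt/320$. There are $\lfloor d/(4t)\rfloor\ge d/(5t)$ phases, so the expected cost on the hard input is at least
$$\frac{ud^2}{1600}\ge\frac{d^2t}{3200\,\ell}.$$
Some input therefore has at least this expected cost. ∎

### 3.5. Proof of Theorem 6 over an infinite field

We reduce the algorithm to a finite field so large that the limit on branching holds automatically.

In the construction of Section 3.1, replace the random field elements by distinct indeterminates $\xi$, and keep the indices $j$ random. This gives finitely many symbolic matrices, among which we include those with one probe changed to $v+e_j$. Run every tree on each of them over $K(\xi)$. Write each nonzero value that occurs as a quotient of two polynomials, and let $\Phi\ne0$ be the product of all these polynomials.

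At any point where $\Phi$ does not vanish, every run follows the same path as the corresponding symbolic run. Since $K$ is infinite, such a point exists over $K$. It follows that the expected cost of the symbolic runs is at most the cost of the algorithm. By Lemma 8, their advantage on every probe is at least $17/60$.

Let $\Lambda\subseteq K$ be the ring generated by the constants of the trees, the coefficients of the polynomials above, and the inverse of one nonzero coefficient of $\Phi$. It is a finitely generated ring, so its quotient by a maximal ideal is a finite field. Let $\mathbb F_q$ be a finite extension of this quotient, and map the constants of the trees to $\mathbb F_q$.

The image $\overline\Phi$ is nonzero. After clearing denominators, each step of a symbolic run is an identity in $\Lambda[\xi]$, which remains true over $\mathbb F_q$. So the reduced trees follow the symbolic paths at every point where $\overline\Phi\ne0$. By the Schwartz–Zippel lemma, a uniform point fails this condition with probability at most $\deg\Phi/q$.

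Let $q$ tend to infinity. The shapes of the trees do not change. The expected cost and the advantages on the hard input over $\mathbb F_q$ therefore tend to their symbolic values. For large $q$, every advantage exceeds $1/4$ and the branching is at most $q^{t/2}$. Section 3.4 then applies, and its bound passes to the limit. ∎

## 4. An algorithm matching the bound

The upper bound combines two known techniques. Updates are postponed and applied in batches, as in dynamic matrix inversion (Sankowski, 2004; van den Brand et al., 2019). The pivot is found by descending a binary tree of random linear combinations, as in the linear independence oracles of Storjohann and Yang (2014). Van den Brand, Kumar and Zhang (2026) also combine dynamic linear algebra with binary search, to maintain a full-rank sub-matrix.

Assume $m\le n$, and add zero columns so that $n$ is a power of two. Draw $\rho_1,\dots,\rho_n$ uniformly and independently from a finite set $\Sigma\subseteq K$. For a row $x$ and a dyadic interval $I$, put $\hat x_I=\sum_{j\in I}\rho_jx_j$. All these sums together cost $O(n)$ operations. For a matrix, the hat is applied to each row.

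The algorithm stores a matrix $E$ and a list $\mathcal Q$ of columns such that $E_{*,\mathcal Q}$ is the identity. It also stores a matrix $V$ of fewer than $t$ pending rows, with their list of pivots $\mathcal J$. The reduced pending rows $Y=V-V_{*,\mathcal Q}E$ are not stored. Only the inverse of $B=Y_{*,\mathcal J}$ is kept, together with $\hat E$ and $\hat V$.

**Algorithm 1.** Online rank profile matrix

*Input:* the rows of $M$, one at a time, and a batch size $t\le m$.
*Output:* the pivot of each row.

Start with empty matrices and lists. For each row $v$:

1. Compute $\hat v$, then $y=(v_{\mathcal J}-v_{\mathcal Q}E_{*,\mathcal J})B^{-1}$ and $x=v_{\mathcal Q}-yV_{*,\mathcal Q}$.
2. Let $w=v-yV-xE$, without computing it. When a sum $\hat w_I$ is needed, evaluate it as $\hat v_I-y\hat V_{*,I}-x\hat E_{*,I}$.
3. Set $I=\{1,\dots,n\}$. If $\hat w_I=0$, announce $\infty$ and go to the next row.
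4. While $|I|>1$, replace $I$ by its left half $I'$ if $\hat w_{I'}\ne0$, and by its right half otherwise. Announce the remaining index $j$.
5. Append $v$ to $V$, $\hat v$ to $\hat V$, and $j$ to $\mathcal J$. Compute the new row and column of $B$, and update $B^{-1}$ by bordering.
6. If $V$ has $t$ rows, compute
$$F=B^{-1}(V-V_{*,\mathcal Q}E),\qquad E\leftarrow\begin{bmatrix}E-E_{*,\mathcal J}F\\F\end{bmatrix}.$$
Append $\mathcal J$ to $\mathcal Q$, recompute $\hat E$, and empty $V$, $\hat V$, $\mathcal J$ and $B^{-1}$.

Let $\mathrm{MM}(m,t,n)\ge mn$ bound the cost of a matrix product whose three dimensions are, in some order, at most $m,t,n$.

**Theorem 12.** *If $|\Sigma|\ge3m(1+\log_2n)$, then Algorithm 1 announces all pivots correctly with probability at least $2/3$. It has delay $1$, branching at most $n+1$, and cost*
$$O\Bigl(mn+m^2(t+\log n)+\frac mt\,\mathrm{MM}(m,t,n)\Bigr).$$

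*Proof.* Suppose that the earlier announcements are correct, that $B$ is invertible, and that the rows of $E$ and $V$ span the earlier rows of $M$. Then $w$ is congruent to $v$ modulo this span, and
$$w=(v-v_{\mathcal Q}E)-yY.$$
This vector vanishes on $\mathcal Q$. By the choice of $y$, it also vanishes on $\mathcal J$. By Lemma 1, the pivot of $v$ is the first nonzero position $j$ of $w$, or $\infty$ if $w=0$.

If $w=0$, the announcement is correct. Otherwise, the sums over intervals to the left of $j$ are zero. The search therefore succeeds whenever $\hat w_I\ne0$ for the $1+\log_2n$ dyadic intervals containing $j$. Each of these sums is a nonzero linear form in $\rho$, and the vectors $w$ of an error-free run do not depend on $\rho$. The probability of any error is thus at most $m(1+\log_2n)/|\Sigma|\le1/3$.

The search preserves $\hat w_I\ne0$, so it always ends at an index with $w_j\ne0$. This entry is the Schur complement of the old $B$ in the bordered one, which is therefore invertible. In step 6, $F_{*,\mathcal Q}=0$ and $F_{*,\mathcal J}$ is the identity. So this step preserves the span and the required form of $E$.

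Steps 1 and 5 cost $O(n+mt)$ per row, and the search costs $O(m\log n)$. Step 6 runs at most $m/t$ times, each at cost $O(\mathrm{MM}(m,t,n))$. The only tests are in steps 3 and 4, and the announced pivot determines their outcomes. ∎

If $K$ is too small, we work in an extension of degree $O(\log n)$ and of size polynomial in $n$. Inverses and norms are computed by powering, and an element is tested for zero through its norm. This multiplies the cost by a polylogarithmic factor and leaves the branching unchanged.

We now use the following result of Amanov, van den Berg and Zuiddam (2026, Theorem 1.2), proved by Uznański (2026) in characteristic zero. Over every fixed field,
$$\mathrm{MM}(n,\lceil\sqrt n\,\rceil,n)=n^{2+o(1)}.$$

**Corollary 13.** *Fix a field $K$. If $K=\mathbb F_q$, consider only algorithms of branching at most $q^{\sqrt n/3}$. The least cost of an online Monte Carlo algorithm for the rank profile matrix of $n\times n$ matrices is $\Omega(n^{5/2})$ and at most $n^{5/2+o(1)}$.*

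*Proof.* Apply Corollary 7 with $\ell=1$ and Theorem 12 with $t=\lceil\sqrt n\,\rceil$. The branching $O(n)$ of Algorithm 1 is below the limit for large $n$. ∎

**Remark 14.** For $\sqrt n\le m\le n$, Corollary 7 gives the lower bound $\Omega(m^2\sqrt n)$ in the same models. Theorem 12 would match it up to a factor $n^{o(1)}$ if $\omega=2$. We do not claim unconditional tightness for all rectangular shapes, nor for delays $\ell>1$.

## References

- J. Alman, J. Nogler and V. Vassilevska Williams (2026). Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.
- J. Alman and V. Vassilevska Williams (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
- A. Amanov, M. van den Berg and J. Zuiddam (2026). Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.
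- J. van den Brand, V. Kumar and D. J. Zhang (2026). Dynamic rank, basis, and matching. *Proc. ICALP*. arXiv:2605.09917.
- J. van den Brand, D. Nanongkai and T. Saranurak (2019). Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. *Proc. FOCS*. arXiv:1905.05067.
- J. Brody and K. G. Larsen (2015). Adapt or die: polynomial lower bounds for non-adaptive dynamic data structures. *Theory of Computing* 11.
- B. Chor and O. Goldreich (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17.
- J.-G. Dumas, C. Pernet and Z. Sultan (2016). Fast computation of the rank profile matrix and the generalized Bruhat decomposition. arXiv:1601.01798.
- P. Dvořák and B. Loff (2020). Lower bounds for semi-adaptive data structures via corruption. *Proc. FSTTCS*.
- G. S. Frandsen and P. F. Frandsen (2009). Dynamic matrix rank. *Theoret. Comput. Sci.* 410.
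- G. S. Frandsen, J. P. Hansen and P. B. Miltersen (2001). Lower bounds for dynamic algebraic problems. *Inform. and Comput.* 171.
- Y. K. Ko (2026). Unconditional Boolean dynamic lower bounds from disjointness. arXiv:2610.10904.
- Y. K. Ko and O. Weinstein (2020). An adaptive step toward the multiphase conjecture. *Proc. FOCS*.
- OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.
- M. Pătraşcu (2010). Towards polynomial lower bounds for dynamic problems. *Proc. STOC*.
- P. Sankowski (2004). Dynamic transitive closure via dynamic matrix inverse. *Proc. FOCS*.
- A. Storjohann and S. Yang (2014). Linear independence oracles and applications to rectangular and low rank linear systems. *Proc. ISSAC*.
- A. Storjohann and S. Yang (2015). A relaxed algorithm for online matrix inversion. *Proc. ISSAC*.
- P. Uznański (2026). Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.
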